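# Tracking a moving halfspace at the optimal accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a halfspace through the origin that changes after every labeled sample. If past targets disagree with the next one with average probability at most $\bar\mu\le 1/2$, no learner can guarantee an error below $\bar\mu$. We ask whether a hypothesis that is itself a halfspace can reach this limit. For rotation-invariant distributions in dimension at least three, it can if and only if $\bar\mu\le 0.3710\ldots$. Below this threshold, one pass of a weighted perceptron finds the hypothesis in time polynomial in the dimension and in the inverse accuracy. For small $\bar\mu$, the limit is also attainable under every smooth positive density of directions. We illustrate the planar case on emergency braking.

## 1 Introduction

Many learning problems involve a labeling mechanism that drifts while data are collected. Vertovec, Margellos and Prandini [19], building on Helmbold and Long [9], model this by labeling independent samples $x_1,\ldots,x_m$ with different targets $f_1,\ldots,f_m$. These disagree with the next target $f_{m+1}$ with average probability $\mu\le\bar\mu$. A distinctive feature of the model is that all targets, and the hypothesis $h_m$, belong to one class. The aim is a probably approximately correct (PAC) statement: with confidence $1-\delta$,

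$$\mathbb P\{x:\ h_m(x)\ne f_{m+1}(x)\}\le \epsilon_0+\epsilon. \tag{1}$$

More data reduce $\epsilon$, but not $\epsilon_0$. In [19], minimal empirical disagreement is shown to give $\epsilon_0=4\bar\mu$, and for polytopes it is implemented by a mixed integer linear program. Uniform convergence and the triangle inequality improve this to $2\bar\mu$, which is tight for that rule (Remark 1). The natural lower limit is $\bar\mu$, the error of an oracle that knows the past targets and picks one at random. *Can a single member of the class reach this limit?*

Outside the class, the limit can be reached by treating outdated labels as noise. Blanc [3] obtains an error equal to the noise rate plus $\epsilon$ using mixtures of majority votes, and shows that in general even mixtures of class members do not suffice. For Gaussian halfspaces in $\mathbb R^n$, Klivans et al. [12] obtain this error with a randomized hypothesis in time $n^{\tilde O(1/\epsilon^2)}$. Fully polynomial methods such as [1] lose a constant factor. These works allow more general corruptions than a moving target can produce. Efficient methods designed for drifting halfspaces [4, 8, 15] give rates in terms of the drift per step, up to constant or logarithmic factors.

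We answer the question for halfspaces through the origin, which include the targets of the case study in [19]. After stating the problem in Section 2, we make the following contributions.

1. In Section 3 we prove that, for rotation-invariant distributions and $n\ge3$, a halfspace can achieve $\epsilon_0=\bar\mu$ exactly when $\bar\mu\le\mu^*$, where
$$\mu^*=r^*/\pi=0.3710\ldots,\qquad \tan r^*=2r^*,\quad r^*\in(0,\pi/2).$$
For small $\bar\mu$, we extend the positive result to all smooth positive densities of directions.
2. In Section 4 we construct such a halfspace in time polynomial in $n$ and $1/\epsilon$, for rotation-invariant distributions and every fixed $\bar\mu<\mu^*$. Its error is at most $\mu+\epsilon$, with the actual value of $\mu$. To our knowledge, no fully polynomial method with this accuracy was known, even with unrestricted hypotheses.

A point that is no farther from any given point than a random point is on average is a mean in the sense of Doss [5]. Such means exist in spaces of nonpositive curvature [18], and in small balls of manifolds [11]. Our targets may be spread over the whole sphere, and each is observed through a single bit. We use the vector field of the Huber mean, studied on manifolds in [13] for robustness. The spherical mean of known linear rules is used in [2] for a different guarantee, proportional representation.

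Section 5 treats the plane and Section 6 concludes. The appendices show that the limit fails for polytopes with more facets, and bound the sample size from below.

## 2 Learning moving halfspaces

### 2.1 Problem statement

Let $S$ be the unit sphere of $\mathbb R^n$, $n\ge2$. For $w\in S$, let $f_w$ be the indicator of $\{x: w\cdot x\ge0\}$. Samples are drawn independently from a distribution $\mathbb P$ that gives no mass to any hyperplane through the origin. The disagreement

$$\mathrm{er}(v,w)=\mathbb P\{f_v\ne f_w\}$$

is a continuous pseudometric on $S$. It is additive along shortest arcs, and $\mathrm{er}(v,-v)=1$. If $\mathbb P$ is rotation-invariant, then $\mathrm{er}(v,w)=\angle(v,w)/\pi$.

**Assumption 1.** The targets are $f_i=f_{w_i}$, where $w_1,\ldots,w_{m+1}\in S$ are fixed before sampling. The hypothesis is $h_m=f_v$ for some $v\in S$.

**Assumption 2.** For a known $\bar\mu\in(0,1)$, we have $\mu:=\frac1m\sum_{i=1}^m\mathrm{er}(w_i,w_{m+1})\le\bar\mu$.

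We call $\epsilon_0$ *attainable* if, for all $\epsilon,\delta\in(0,1)$ and all $m\ge m_0(\epsilon,\delta)$, some rule satisfies (1) for every target sequence allowed by these assumptions. The rule may use randomness and may know $\mathbb P$.

If $\bar\mu\le1/2$, no $\epsilon_0<\bar\mu$ is attainable. Indeed, let all past targets equal $w$. The next target can lie at disagreement $\bar\mu$ on either side of $w$ along a great circle. These two candidates are $2\bar\mu$ apart, so any predictor has error at least $\bar\mu$ against one of them.

**Problem 1.** Determine when $\epsilon_0=\bar\mu$ is attainable, and construct the hypothesis.

### 2.2 Mathematical preliminaries

For a probability measure $\nu$ on $S$ and a set $Z\subseteq S$, define

$$F_\nu(z)=\int\mathrm{er}(w,z)\,d\nu(w),\qquad Z_\nu(c)=\{z:F_\nu(z)\le c\},\qquad \operatorname{rad}Z=\min_{v\in S}\sup_{z\in Z}\mathrm{er}(v,z).$$

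A minimizing $v$ is a *center* of $Z$, and the empty set has radius zero. By the triangle inequality, $Z_\nu(c)$ has diameter at most $2c$.

**Proposition 1.**

(a) If $\operatorname{rad}Z_\nu(\bar\mu)\le\bar\mu$ for all $\nu$, then $\bar\mu$ is attainable.

(b) If $\nu$ has finite support and rational weights, and $Z\subseteq Z_\nu(\bar\mu)$ is finite, then no $\epsilon_0<\operatorname{rad}Z$ is attainable.

*Proof.* (a) There is $\beta>0$ such that $\operatorname{rad}Z_\nu(\bar\mu+2\beta)\le\bar\mu+\epsilon$ for all $\nu$. Otherwise, take counterexamples $\nu_k$ with $\beta_k\to0$ and $\nu_k\to\nu$ weakly. By equicontinuity, $F_{\nu_k}\to F_\nu$ uniformly. By compactness, $Z_{\nu_k}(\bar\mu+2\beta_k)$ then eventually lies within $\epsilon$ of $Z_\nu(\bar\mu)$, which is a contradiction.

Let $\nu$ be the empirical measure of $w_1,\ldots,w_m$, and put $\hat F(z)=\frac1m\sum_i|f_i(x_i)-f_z(x_i)|$. The Vapnik–Chervonenkis bound, whose symmetrization proof needs only independence, gives $\mathbb E\sup|\hat F-F_\nu|=O(\sqrt{n/m})$. For large $m$, with confidence $1-\delta$,

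$$w_{m+1}\in\{\hat F\le\bar\mu+\beta\}\subseteq Z_\nu(\bar\mu+2\beta).$$

We output a center of the middle set.

(b) For infinitely many $m$, we can choose past targets with empirical measure $\nu$. Every $z\in Z$ is then an admissible next target, and the law of $h_m$ does not depend on $z$. For some $z$, the error is at least $\operatorname{rad}Z$ with probability at least $1/|Z|$. ∎

We use polar coordinates about a point $v\in S$:

$$z=v\cos\rho+u\sin\rho,\qquad w=v\cos s+u'\sin s,\qquad t=u\cdot u', \tag{2}$$

where $u,u'$ are unit vectors orthogonal to $v$. Then

$$\angle(w,z)=\Theta(\rho,s,t):=\arccos(\cos\rho\cos s+t\sin\rho\sin s).$$

The following inequality underlies both the threshold and the algorithm.

**Lemma 1.** Let $\rho_0,s_0\in(0,\pi/2]$ satisfy $\cot\rho_0+\cot s_0\ge1/s_0$. Let $a:[0,\pi]\to[0,s_0]$ be 1-Lipschitz, with $a(0)=0$ and $a(\pi-s)=a(s)$. For $0<\rho\le\pi/2$, put $b=\min\{a(\rho),\rho_0\}$. Then, for all $w\in S$,

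$$a(s)\,t\ \ge\ b-\angle(w,z). \tag{3}$$

If $b<\rho$, equality requires $t=1$ and $0<s<\pi$.

*Proof.* Replacing $s>\pi/2$ by $\pi-s$ does not increase $\Theta$, so assume $s\le\pi/2$. If $s=0$, we may take $t=0$.

*Case $t\ge0$:* Here $\Theta$ is concave in $t$. Moreover, $\Theta(\rho,s,0)\ge\rho\ge b$ and $\Theta(\rho,s,1)=|\rho-s|\ge b-a(s)$. Interpolation gives (3), strictly if $b<\rho$ and $t<1$.

*Case $t<0$:* On $[0,\pi/2]^2$, $\Theta$ is nondecreasing in $s$ and strictly increasing in $\rho$. Put $\alpha=a(s)\le s$. It suffices to prove

$$D(\tau):=\Theta(b,\alpha,-\tau)-b-\alpha\tau\ge0\qquad(0\le\tau\le1).$$

This is clear if $b\alpha=0$. Otherwise $D(0)\ge0$, $D(1)=0$, and

$$D'(1)=\frac1{\cot b+\cot\alpha}-\alpha\le0,$$

because $\cot b\ge\cot\rho_0\ge 1/s_0-\cot s_0\ge1/\alpha-\cot\alpha$. Since $\arccos$ is concave on $[0,1]$ and convex on $[-1,0]$, the function $D$ is concave on some $[0,\tau_0]$ and convex on $[\tau_0,1]$. On the second interval it lies above its tangent at $1$, so it is nonnegative. On the first it is nonnegative at both endpoints, hence throughout. ∎

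In words, a step $a(s)u'$ from $v$ moves toward every $z$ for which $\angle(w,z)<b$. We will use the pairs $(\rho_0,s_0)=(r^*,r^*)$ and $(1,\pi/2)$.

Finally, $(1-\cos\theta)/\theta$ is maximized on $(0,\pi]$ at $\theta=2r^*$, with value $0.7246\ldots$. This is the critical angle of Goemans and Williamson [7]. In particular,

$$\cos\theta\ge1-\tfrac34\theta\qquad(0\le\theta\le\pi). \tag{4}$$

## 3 Probabilistic certificates at the optimal accuracy

### 3.1 Main result

**Theorem 1.** Let $n\ge3$ and let $\mathbb P$ be rotation-invariant. Then $\epsilon_0=\bar\mu$ is attainable if and only if $\bar\mu\le\mu^*$.

*Proof.* Put $r=\pi\bar\mu$.

*Case $r\le r^*$:* Let $Z=Z_\nu(\bar\mu)$ be nonempty, with center $v$ and angular radius $R=\pi\operatorname{rad}Z$. By (4), every $z\in Z$ satisfies

$$z\cdot\int w\,d\nu\ge1-\tfrac34r^*>0.$$

Hence $R<\pi/2$.

Suppose that $R>r$. In the coordinates (2), set

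$$a(s)=\min\{s,r^*,\pi-s\},\qquad G=\int a(s)u'\,d\nu(w).$$

Some $z\in Z$ at angle $R$ from $v$ has $G\cdot u\le0$. Otherwise, by compactness, a small move of $v$ along $G$ would reduce the largest angle to $Z$. Integrating (3) for this $z$ gives

$$0\ge G\cdot u\ge\min\{R,r^*\}-r.$$

This is impossible unless $r=r^*<R$. In that case (3) is an equality $\nu$-almost everywhere. Lemma 1 then gives $G\cdot u=\int a(s)\,d\nu>0$, again a contradiction. Thus $R\le r$, and Proposition 1(a) applies.

*Case $r^*<r<\pi/2$:* Take orthonormal $v,e_1,e_2$ and $\tau\in(0,1)$. Define

$$u_1=e_1,\qquad u_{2,3}=-\tau e_1\pm\sqrt{1-\tau^2}\,e_2,\qquad z_j(\rho)=v\cos\rho+u_j\sin\rho.$$

The convex hull of the $z_j(\rho)$ contains $v\cos\rho$. For $\rho<\pi/2$, every unit vector therefore makes an angle of at least $\rho$ with one of them.

Write $z_j=z_j(r)$ and $\theta(\tau)=\angle(z_1,z_2)=\Theta(r,r,-\tau)$. We have $\theta(1)=2r$ and $\theta'(1)=\frac12\tan r>r$. We can thus fix $\tau<1$ with $\theta:=\theta(\tau)<r(1+\tau)$, and then $c$ with $(\theta-r)/\tau<c<r$.

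Let $\nu$ put mass $q$ on $z_1$ and mass $1-q$ on $v\cos(cq)-e_1\sin(cq)$. Then

$$\pi F_\nu(z_1)=r-q(r-c)+O(q^2),\qquad \pi F_\nu(z_{2,3})=r-q(r+c\tau-\theta)+O(q^2).$$

Fix a small rational $q>0$ for which these values are below $r$. By continuity, $Z_\nu(\bar\mu)$ contains all three $z_j(\rho)$ for some $\rho\in(r,\pi/2)$. Proposition 1(b) applies.

*Case $r\ge\pi/2$:* If $\nu$ is uniform on two antipodal points, then $F_\nu\equiv1/2$ and $Z_\nu(\bar\mu)=S$. Finite subsets of $S$ have radius arbitrarily close to $1$, so Proposition 1(b) applies again. ∎

**Remark 1 (Minimal disagreement).** Let $\bar\mu<1/2$. Suppose a fraction $q>1/2$ of the past targets equal $w$ and the rest equal $w_{m+1}$, where $\mathrm{er}(w,w_{m+1})=\bar\mu/q$. Then $F_\nu(z)-F_\nu(w)\ge(2q-1)\mathrm{er}(z,w)$ for all $z$. The minimal disagreement hypothesis therefore converges to $w$. Its error tends to $\bar\mu/q$, which can be arbitrarily close to $2\bar\mu$.

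**Remark 2 (Effect of Assumption 1).** Theorem 1 fails for arbitrary label noise. For $\bar\mu\le1/3$, take three normals at pairwise angle $2\pi\bar\mu$, and label all samples by their majority vote. The vote disagrees with each of the three halfspaces with probability $\bar\mu$. Their angular radius $R$ satisfies $\sin R=\frac2{\sqrt3}\sin\pi\bar\mu$. As in Proposition 1(b), a halfspace hypothesis must then have $\epsilon_0\ge2\bar\mu/\sqrt3$.

### 3.2 Non-uniform distributions

The threshold in Theorem 1 uses symmetry. Attaining the limit for small $\bar\mu$ only needs smoothness.

**Theorem 2.** Let $n\ge3$, and let $x/|x|$ have a positive $C^1$ density $p$ relative to the uniform probability on $S$. Put $L=\max|\nabla\ln p|$ and $\theta_0=\operatorname{arccot}(Le^{\pi L})$. If $\bar\mu<e^{-\pi L}\theta_0/(6\pi)$, then $\epsilon_0=\bar\mu$ is attainable.

*Proof.* We first prove the following claim. If all points of a great-circle arc make an angle below $\theta_0$ with $z$, then $\mathrm{er}(\cdot,z)$ is convex along the arc, parameterized by its $\mathrm{er}$-length.

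Project $x$ onto a three-dimensional space containing the arc and $z$. The direction $\omega$ of the projection has a density that is an average of the functions $p(\omega\cos\psi+\omega'\sin\psi)$, with $\omega'$ orthogonal to that space. Its logarithm is thus still $L$-Lipschitz. Symmetrizing under $\omega\mapsto-\omega$ preserves this property and all disagreements. We may therefore assume that $n=3$ and that $p$ is even.

Use longitude $\tau$ and latitude $\ell$, with coordinates chosen so that the arc and $z$ are

$$w_\tau=(\sin\tau,-\cos\tau,0),\qquad z=(0,-\cos\alpha,\sin\alpha),\quad 0\le\alpha<\pi/2.$$

If $\alpha=0$, the function in question is an absolute value, so let $\alpha>0$.

As $\tau$ increases, the meridian of longitude $\tau$ changes its label from $0$ to $1$, and the opposite meridian changes from $1$ to $0$. On the first meridian, $f_z=0$ exactly below the latitude $\ell(\tau)=\arctan(\sin\tau\cot\alpha)$. Let $N_-$ and $N_+$ be the integrals of $p\cos\ell$ along this meridian, below and above $\ell(\tau)$. The slope of $\mathrm{er}(w_\tau,z)$ with respect to $\mathrm{er}$-length is

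$$\frac{N_--N_+}{N_-+N_+}.$$

It suffices to show that $N_-/N_+$ is nondecreasing.

With $p$ and $\ell$ evaluated at the dividing point, we have $N_\mp\le e^{\pi L}p\,(1\pm\sin\ell)$. Direct differentiation gives $\ell'/\cos\ell=\cot\angle(w_\tau,z)>0$. Therefore

$$\frac d{d\tau}\ln\frac{N_-}{N_+}\ge-2L+\ell'p\cos\ell\,\Big(\frac1{N_-}+\frac1{N_+}\Big)\ge-2L+2e^{-\pi L}\cot\angle(w_\tau,z)\ge0,$$

which proves the claim.

Now let $Z_\nu(\bar\mu)$ have center $v$ and radius $R>0$, and note that $R\le2\bar\mu$. For $z\ne\pm v$, the gradient of $\mathrm{er}(\cdot,z)$ at $v$ is a constant multiple of $\int_{S\cap v^\perp}\operatorname{sign}(z\cdot x)\,x\,p(x)\,dx$, which is continuous in $(v,z)$. Since $v$ is a center, zero is a convex combination of these gradients over points $z_j\in Z_\nu(\bar\mu)$ with $\mathrm{er}(v,z_j)=R$. The corresponding combination

$$H(w)=\sum_j\lambda_j\,\mathrm{er}(w,z_j)$$

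has value $R$ and zero gradient at $v$.

If $\mathrm{er}(v,w)\ge2R$, the triangle inequality gives $H(w)\ge R$. Otherwise, the shortest arc from $v$ to $w$ stays within disagreement $3R\le6\bar\mu$ of every $z_j$. Since $p\ge e^{-\pi L}$, it stays at an angle below $\theta_0$ from every $z_j$. The claim again gives $H(w)\ge R$. Hence

$$R\le\int H\,d\nu=\sum_j\lambda_jF_\nu(z_j)\le\bar\mu,$$

and Proposition 1(a) applies. ∎

## 4 Hypothesis computation

Throughout this section, $\mathbb P$ is rotation-invariant and $\bar\mu<\mu^*$. Lemma 1 suggests moving the hypothesis along $a(s)u'$. The targets are hidden, so we design an update that has this vector as its mean. The construction has three steps.

*1. Preparing the samples.* Put $y_i=2f_i(x_i)-1$. Rescale each $x_i$ to have an independent $\chi_n$-distributed length. This preserves the labels and makes the samples standard Gaussian. Shuffle the samples uniformly at random. Let $v_0$ be the normalized sum of $y_ix_i$ over the first $\lfloor m/2\rfloor$ of them, as in the averaging algorithm of [17].

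*2. Updating on mistakes.* Renumber the remaining $J=\lceil m/2\rceil$ samples, with their targets, as $i=0,\ldots,J-1$. For a step size $\gamma$ and a bounded even weight $\kappa$, set

$$\xi_i=\sqrt{\tfrac\pi2}\,\big(y_i-\operatorname{sign}(v_i\cdot x_i)\big)\,\kappa(v_i\cdot x_i)\,\big(x_i-(v_i\cdot x_i)v_i\big),\qquad v_{i+1}=\frac{v_i+\gamma\xi_i}{|v_i+\gamma\xi_i|}. \tag{5}$$

The output is $h_m=f_{v_J}$.

*3. Choosing the weight.* Consider one update $\xi$ at $v$, with target $w$ as in (2). Conditioning on the standard Gaussian $g=v\cdot x$ gives

$$\mathbb E\xi=a_\kappa(s)u',\qquad a_\kappa(s)=\mathbb E\big[\kappa(g)e^{-g^2\cot^2(s)/2}\big],$$

with $a_\kappa(0)=a_\kappa(\pi)=0$. We call $a_\kappa$ the *profile* of $\kappa$. Prescribing it amounts to inverting a hemispherical transform, a problem familiar from binary choice models [6]. Gaussian integration gives the following profiles on $[0,\pi/2]$:

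$$\frac{g^{2k}}{(2k-1)!!}\ \mapsto\ \sin^{2k+1}s,\qquad\quad \kappa_\infty(g):=\int_0^1e^{\tau^2g^2/2}d\tau\ \mapsto\ \int_0^1\frac{d\tau}{\sqrt{\csc^2s-\tau^2}}=s. \tag{6}$$

The ideal weight $\kappa_\infty$ thus counts confident mistakes *more*. It has infinite variance, so we need bounded substitutes.

**Lemma 2.** For $\beta\in(0,1/2)$, there are $c_0\in(0,1)$, $K\ge1$ and an explicit weight with $|\kappa|\le K$ such that

$$\mathbb E\xi\cdot u\ \ge\ c_0(\rho-\phi)+\phi-\angle(w,z)-\beta \tag{7}$$

for all $w\in S$, all $0\le\phi\le\pi\bar\mu$ and all $\phi<\rho\le\pi/2$. The constants can be chosen as follows.

(a) If $\bar\mu\le1/4$, then $\kappa=\min\{\kappa_\infty,K\}$ works, with $c_0=1/4$ and $K=(1+\pi\bar\mu/\beta)^{\tan^2\pi\bar\mu}$.

(b) For any $\bar\mu<\mu^*$, we can take $c_0=\mu^*-\bar\mu$ and $K\le\beta^{-C(\bar\mu)}$, where $C(\bar\mu)$ depends only on $\bar\mu$.

*Proof.* (a) Nonnegative weights have nondecreasing profiles on $[0,\pi/2]$. Since $1\le\kappa\le\kappa_\infty$, both $a_\kappa(s)-\sin s$ and $s-a_\kappa(s)$ are nondecreasing there. Hence Lemma 1 applies to $a_\kappa$ with $(\rho_0,s_0)=(1,\pi/2)$.

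Clipping occurs only where $g^2>2\ln K$. Inserting the Gaussian tail bound in (6) gives

$$\phi-a_\kappa(\phi)\le\phi K^{-\cot^2\phi}\le\beta.$$

Since $\phi\le\pi/4$, we obtain

$$a_\kappa(\rho)\ge a_\kappa(\phi)+\sin\rho-\sin\phi\ge\phi-\beta+\tfrac14(\rho-\phi).$$

The right-hand side is at most $5\pi/16<1$, so (3) yields (7).

(b) Put $r=(r^*+\pi\bar\mu)/2$, $q_1=\sin^2r$ and $q_2=\sin^2r^*$. Let $T(q)$ be the degree-$N$ Taylor polynomial of $(1-q)^{-1/2}$. Its coefficients are positive and decreasing, so

$$1-q^{N+1}\le T(q)\sqrt{1-q}\le1.$$

Let $B(q)$ be the probability that a binomial variable with parameters $N,q$ is at most $N(q_1+q_2)/2$. Define

$$\tilde a(s)=\int_0^sB(\sin^2\sigma)\,T(\sin^2\sigma)\cos\sigma\,d\sigma.$$

On $[0,\pi/2]$, the integrand lies in $[0,1]$. By Hoeffding's inequality, some $N=O_{\bar\mu}(\ln(1/\beta))$ makes it at least $1-\beta/4$ on $[0,r]$ and at most $\beta/4$ on $[r^*,\pi/2]$. Thus $a=\min\{\tilde a,r^*\}$ satisfies the conditions of Lemma 1 with $\rho_0=s_0=r^*$, and

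$$|a-\tilde a|\le\beta/4,\qquad a(\rho)\ge\min\{\rho,r\}-\beta/2\ge\phi+c_0(\rho-\phi)-\beta/2.$$

We can write $\tilde a(s)=\sum_{k\le2N}b_k\sin^{2k+1}s$ with $\sum|b_k|\le(N+1)3^N$. By (6), this is the profile of $\tilde\kappa(g)=\sum b_kg^{2k}/(2k-1)!!$. Since $(4k-1)!!\le4^k((2k-1)!!)^2$, we have

$$(\mathbb E\tilde\kappa^2)^{1/2}\le V:=(N+1)12^N.$$

Clip $\tilde\kappa$ to $[-K,K]$, with $K=4V^2/\beta$. This changes the profile by at most $V^2/K=\beta/4$. Combining these estimates with (3) gives (7). ∎

**Theorem 3.** Fix $\epsilon\in(0,1/50]$ and $\delta\in(0,1)$. Choose $\kappa$ from Lemma 2 with $\beta=c_0\epsilon/8$. Put $\Lambda=\ln(4m^2/\delta)$ and $\gamma=20\ln(\pi/\epsilon)/(c_0m)$. There is an absolute constant $C$ such that, if

$$m\ \ge\ C\,\frac{K^2}{c_0^2}\Big(\frac n\epsilon+\frac{\bar\mu+\epsilon}{\epsilon^2}\Lambda\Big)\ln\frac\pi\epsilon, \tag{8}$$

then $\mathrm{er}(v_J,w_{m+1})\le\mu+\epsilon$ with probability at least $1-\delta$. The computation uses $O(nm)$ arithmetic operations and at most $m$ evaluations of $\kappa$.

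*Proof.* Put $z=w_{m+1}$ and $\phi=\pi\mu$, and write

$$\theta_i=\angle(w_i,z),\qquad\rho_i=\angle(v_i,z),\qquad d_i=\rho_i-\phi.$$

Call step $i$ *active* if $d_i\ge\epsilon$ and $\rho_i\le\pi/2$. For an absolute constant $C_1\ge2$ fixed below, let

$$\eta=\frac{c_0\epsilon}{16(\phi+\epsilon)},\qquad\lambda=\frac\eta{C_1K^2}.$$

For large enough $C$, condition (8) implies

$$\frac{\gamma n}{\phi+\epsilon}\le\lambda,\qquad\frac{3\gamma\Lambda}\lambda\le\epsilon,\qquad3K\gamma\big(\sqrt n+\sqrt{2\Lambda}\big)\le\epsilon. \tag{9}$$

*One step.* Let $h\perp v$ and $0<\rho\le\pi/2$. The angle $\rho'$ between $v+h$ and $z$ satisfies

$$\rho'\le\rho-h\cdot u+4|h|^2/\rho. \tag{10}$$

If $|h|\ge\rho/2$, this follows from $\rho'\le\rho+|h|$. Otherwise, $v$ moves along a great circle by $\arctan|h|$. Along this arc, the angle $\psi$ to $z$ obeys $\psi''=(1-\psi'^2)\cot\psi\le2/\rho$. Taylor's formula and $|h|-\arctan|h|\le|h|^3/3$ then give (10).

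At an active step, we therefore have $d_{i+1}\le d_i+\gamma X_i$, where

$$X_i=-\xi_i\cdot u_i+4\gamma|\xi_i|^2/\rho_i$$

and $u_i$ is the direction from $v_i$ to $z$. Condition on the shuffle and on the earlier samples. The variable $X_i$ vanishes unless $v_i$ makes a mistake, which has probability at most $(\rho_i+\theta_i)/\pi$.

Let $\Pi$ be the projection onto the span of $v_i,w_i,z$. The mistake depends only on the direction of $\Pi x_i$, so it is independent of $(|\Pi x_i|,|x_i|)$. By (9), the two terms of $X_i$ are bounded in absolute value by

$$3K|\Pi x_i|\qquad\text{and}\qquad8\pi K^2\lambda|x_i|^2/n\le|x_i|^2/n.$$

Since $\lambda K\le1$, Gaussian moment bounds give $\mathbb E[X_i^2e^{\lambda|X_i|}]=O(K^2(\rho_i+\theta_i))$. The second term of $X_i$ has mean $O(\lambda K^2(\rho_i+\theta_i))$. Both implied constants are absolute. Using $e^x\le1+x+x^2e^{|x|}$ and (7), we can thus choose $C_1$ so that

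$$\begin{aligned}\lambda^{-1}\ln\mathbb Ee^{\lambda X_i}&\le-c_0d_i+(\theta_i-\phi)+\beta+\eta(\rho_i+\theta_i)\\&\le-\tfrac12c_0d_i+(1+\eta)(\theta_i-\phi).\end{aligned} \tag{11}$$

The last step uses $\eta\le c_0/16$ and $2\eta\phi\le\beta\le c_0d_i/8$.

*Concentration.* Each of the following four events has probability at least $1-\delta/4$.

(i) Let $Y_i$ be $X_i$ minus the last line of (11) at active steps, and zero at other steps. Then $\sum_{i\in I}Y_i\le\Lambda/\lambda$ for every block $I$ of consecutive steps. This follows by iterating the conditional bound $\mathbb Ee^{\lambda Y_i}\le1$, and applying Markov's inequality and a union bound.

(ii) Every block $I$ of consecutive shuffled samples satisfies

$$\sum_{i\in I}(\theta_i-\phi)\le\pi\eta\phi|I|+\Lambda/\eta.$$

Indeed, the angles lie in $[0,\pi]$ and have average $\phi$, so a uniformly chosen one satisfies $\ln\mathbb Ee^{\eta(\theta-\phi)}\le\pi\eta^2\phi$. By [10, Theorem 4], the mean of a convex function of a sum is no larger under sampling without replacement than with replacement. Markov's inequality and a union bound give the statement.

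(iii) Every sample has $|x_i|\le\sqrt n+\sqrt{2\Lambda}$, by Gaussian concentration. By (9), no step then changes $d_i$ by more than $\epsilon$.

(iv) The average of $\sqrt{\pi/2}\,y_ix_i$ over the initialization samples is within $0.02$ of its conditional mean $\bar w$, the average of their normals. The summands are independent and subgaussian with an absolute constant, so the deviation is $O(\sqrt{(n+\Lambda)/m})$.

Assume that all four events hold. By (ii) and (8), the initialization angles average at most $r^*+\epsilon<1.2$. By (4), $\bar w\cdot z\ge0.1$, and so (iv) gives $\angle(v_0,z)\le\pi/2-0.07$.

Next, $(1+\eta)\pi\eta\phi\le c_0\epsilon/4$. If the steps $j,\ldots,k-1$ are all active, then (i), (ii) and (9) yield

$$d_k\le d_j+\epsilon-\frac{\gamma c_0}4\sum_{i=j}^{k-1}d_i. \tag{12}$$

*Stability.* We show by induction on $k$ that

$$\rho_k\le\pi/2\qquad\text{and}\qquad d_k\le\max\{d_j,2\epsilon\}+\epsilon\quad\text{for all }j\le k. \tag{13}$$

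Let $j'\in[j,k]$ be the smallest index such that the steps $j',\ldots,k-1$ are all active. If $j'>j$, then step $j'-1$ is inactive. The induction hypothesis gives $d_{j'-1}<\epsilon$, and (iii) gives $d_{j'}\le2\epsilon$. In either case, (12) gives the second bound in (13). Taking $j=0$ then gives the first.

*Convergence.* Suppose that every step is active. Let $k$ be the largest even integer at most $J-1$, so that $k>0.4m$. Put $A_j=\sum_{i=j}^{k-1}d_i$. Since $d_k\ge\epsilon$, inequality (12) gives $d_j\ge\gamma c_0A_j/4$, that is, $A_{j+1}\le(1-\gamma c_0/4)A_j$. Hence

$$k\epsilon/2\le A_{k/2}\le e^{-\gamma c_0k/8}\,k\pi/2,$$

which contradicts the choice of $\gamma$.

Some step $j$ is therefore inactive. By (13), $d_j<\epsilon$ and $d_J\le3\epsilon$. Dividing by $\pi$ completes the proof. ∎

**Remark 3 (Sample size).** In the range $\bar\mu<1/4$ considered in [19], the bound (8) is, up to logarithmic factors,

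$$\Big(1+\frac{\bar\mu}\epsilon\Big)^{2\tan^2\pi\bar\mu}\Big(\frac n\epsilon+\frac{\bar\mu+\epsilon}{\epsilon^2}\ln\frac1\delta\Big).$$

The exponent is below $0.008$ at $\bar\mu=2\%$. Appendix B shows that the second factor is necessary for small $\bar\mu$. By comparison, the bound of [19] has a term of order $n\bar\mu/\epsilon^2$ and certifies $4\bar\mu+\epsilon$.

## 5 Planar example

### 5.1 The threshold in the plane

In the plane, the answer to Problem 1 does not depend on the distribution.

**Proposition 2.** For $n=2$, $\epsilon_0=\bar\mu$ is attainable if and only if $\bar\mu<4/9$.

*Proof.* After identifying points at zero disagreement, $(S,\mathrm{er})$ is a circle of length $2$. Let $\bar\mu<4/9$. If $Z_\nu(\bar\mu)$ lies in a half circle, its radius is at most half its diameter, hence at most $\bar\mu$.

Otherwise it contains $z_1,z_2,z_3$ whose pairwise distances sum to $2$. Each distance is below $1$, so we can write $\mathrm{er}(z_i,z_j)=l_i+l_j$ with $l_j>0$ and $\sum l_j=1$. Put

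$$c=\Big(\sum_j1/l_j\Big)^{-1}\le\frac19,\qquad\lambda_j=\frac{1-c/l_j}2.$$

The $\lambda_j$ are nonnegative and sum to one. The function $\sum_j\lambda_j\mathrm{er}(\cdot,z_j)$ equals $(1-c)/2\ge4/9$ at each $z_j$, and is concave on the arcs between them. It is thus at least $4/9$ everywhere. Integrating against $\nu$ gives $\bar\mu\ge4/9$, a contradiction. Proposition 1(a) therefore applies.

Conversely, let $\nu$ be uniform on three equally spaced points. These points have $F_\nu=4/9$ and radius $2/3$, which covers $4/9\le\bar\mu<1/2$. Two antipodal points cover $\bar\mu\ge1/2$, as before. ∎

### 5.2 Emergency braking

In the case study of [19], a sample consists of a distance $l>0$ and a squared speed $V$. It is safe at time $i$ if $V/l\le c_i$, where $c_i$ is twice the braking force divided by the vehicle mass. These targets are rotating halfplanes through the origin. They are nested on $\{l>0\}$, and $V/l$ has a continuous distribution.

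Here the hypothesis can be found by sorting. Choose a threshold on $V/l$ that declares as many samples safe as were labeled safe. By Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality [16], each applied with deviation $\epsilon/2$,

$$\Big|\mathbb P\{h_m=1\}-\frac1m\sum_{i=1}^m\mathbb P\{f_i=1\}\Big|\le\epsilon$$

with probability at least $1-4e^{-m\epsilon^2/2}$. For nested sets, disagreement is the difference of their probabilities. The error is therefore at most $\mu+\epsilon$.

With the values of [19], namely $\bar\mu=2\%$, $\delta=10^{-6}$ and $m=119{,}237$, this certifies an error of $3.6\%$ in place of $9\%$.

## 6 Conclusion

When outdated labels come from halfspaces, a single halfspace can predict as well as a randomly chosen past target. For rotation-invariant distributions in dimension at least three, this holds exactly up to $\bar\mu=0.3710\ldots$, and below that value a weighted perceptron finds the hypothesis in polynomial time. We have not determined the best accuracy above the threshold. Efficient constructions at the threshold itself, or in the setting of Theorem 2, also remain open.

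## Appendix A. Polytopes with more facets

**Proposition 3.** Let $\mathbb P$ be standard Gaussian and $n\ge2$. Replace the class in Assumption 1 by intersections of $k\ge2$ affine halfspaces. For all sufficiently small $\bar\mu>0$, $\epsilon_0=\bar\mu$ is not attainable.

*Proof.* Let $Q$ be the cylinder over a centered regular $k$-gon, or over a centered strip if $k=2$. Rotate it slightly in its plane to obtain $Q'$ at disagreement $2\bar\mu$. If the past targets alternate between $Q$ and $Q'$, both are admissible next targets.

The class is compact under disagreement, once infinite offsets are allowed. By the argument of Proposition 1(b), it suffices to show that no member $B$ is within $\bar\mu$ of both $Q$ and $Q'$.

Such a $B$ would give equality in the triangle inequality, so $Q\cap Q'\subseteq B\subseteq Q\cup Q'$ up to null sets. The inclusions are exact, because closed convex sets with interior are the closures of their interiors. In particular, $B$ is a cylinder, and we can work in the plane.

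The $2k$ vertices of $Q\cap Q'$ lie on the boundary of $Q\cup Q'$, and hence on that of $B$. Each of the at most $k$ boundary lines of $B$ contains at most two of these vertices, and these two must be adjacent. The lines therefore extend alternate edges of $Q\cap Q'$. Thus $B=Q$ or $B=Q'$, a contradiction. ∎

## Appendix B. Necessity of the sample size

Consider any rule that, for a rotation-invariant distribution and all $m\ge m_0$, guarantees error $\mu+\epsilon$ with confidence $1-\delta$ under Assumption 2. Constant targets have $\mu=0$. Long's lower bound for learning halfspaces under the uniform distribution [14] therefore gives $m_0=\Omega((n+\ln(1/\delta))/\epsilon)$. The remaining term in Remark 3 is needed as well.

**Proposition 4.** If $8\epsilon\le\bar\mu\le1/36$ and $\delta\le1/100$, then $m_0\ge\dfrac{\bar\mu}{36\epsilon^2}\ln\dfrac1{8\delta}$.

*Proof.* Take $z_+,z_-$ at disagreement $\bar\mu$, and put $\Delta=2\epsilon/\bar\mu\le1/4$. In experiment $\pm$, the next target is $z_\pm$. Each past target is independently $z_\pm$ with probability $1/2+\Delta$, and $z_\mp$ otherwise.

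We always have $\mu\le\bar\mu$. By Hoeffding's inequality, $\mu+\epsilon<\bar\mu/2$ except with probability $e^{-m\Delta^2/2}$. The rule thus distinguishes the two experiments with error probabilities summing to at most $2\delta+2e^{-m\Delta^2/2}$.

A sample is informative only with probability $\bar\mu$, so the Kullback–Leibler divergence between the experiments is at most $9m\bar\mu\Delta^2$. The Bretagnolle–Huber inequality gives

$$\tfrac12e^{-9m\bar\mu\Delta^2}\le2\delta+2e^{-m\Delta^2/2}.$$

For $m\Delta^2\ge9$, the last term is at most half the left-hand side. The guarantee therefore fails for every $m$ with

$$9\le m\Delta^2<\frac1{9\bar\mu}\ln\frac1{8\delta}.$$

This range contains an integer, and the bound follows. ∎
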